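\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\SC}{\mathrm{SC}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\clip}[1]{\langle #1\rangle}
\renewcommand{\arraystretch}{1.3}
\allowdisplaybreaks

\title{\bf Agent-Constrained Truthful Facility Location:\\ Optimal Randomization for Ten or More Facilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the game of Deligkas, Lotfi and Voudouris in which $k\ge2$ facilities are placed at the reported locations of $k$ different agents on the line, with the goal of minimizing the social cost. Optimal randomized mechanisms were known only for $k=2$. When each agent pays its total distance to the facilities (sum-variant), we show that for every $k\ge10$ the best approximation ratio of mechanisms that are strategyproof-in-expectation is exactly
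\[
\rho_k=\frac{2}{1+\sqrt{2k/(3k-1)}}\;<\;6-2\sqrt6\approx1.101 .
\]
The previous upper bound was $2$. For $3\le k\le9$, we show that the best ratio is between $\rho_k$ and $1.0925$. For every $k\ge2$, we also obtain tight bounds of $2-1/k$ for deterministic and $3/2-1/(2k)$ for universally strategyproof mechanisms in the sum-variant, and a tight bound of $k/2+1$ for randomized mechanisms when each agent pays its distance to the farthest facility (max-variant).

\medskip\noindent
{\bf Keywords:} Mechanism design; Facility location; Randomization; Approximation ratio.
\end{abstract}

\section{Introduction}

Imagine that the residents of a long street agree to share a number of services, such as a tool shed, a laundry and a nursery. Each service has to be hosted by a different household, and everybody will use all of them. Choosing the middle households gives nobody a reason to lie about where they live. However, one of these households may be far from all its neighbors, and then the whole street pays for the walk. Skipping isolated households fixes this, but it invites the residents to misreport their positions in order to attract a service. How much of the loss can a lottery recover, if lying must never pay?

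This is the {\em agent-constrained} facility location game of \citet{DLV}. They determined the best deterministic and randomized approximation ratios for two facilities. For more facilities, they studied deterministic mechanisms, and left open both a gap in the sum-variant and the power of randomization. We close the gap, and find optimal randomized mechanisms for all $k$ in the max-variant and for all $k\ge10$ in the sum-variant.

\subsection{Our Model}
There are $k\ge2$ facilities and $n\ge k+1$ agents with private locations on the real line (the case $n=k$ is trivial). Several agents may share a location. A {\em solution} selects $k$ different agents, and places one facility at the reported location of each of them. If the facilities are at $y_1,\dots,y_k$, the {\em individual cost} of an agent located at $x$ is
\[
\sum_{j}|x-y_j| \quad\text{in the {\em sum-variant},}\qquad
\max_j|x-y_j| \quad\text{in the {\em max-variant}.}
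\]
The {\em social cost} $\SC$ is the sum of the individual costs, and $\OPT$ is its minimum over all solutions. For a lottery over solutions, all costs are expected costs.

A deterministic mechanism is {\em strategyproof} if, whatever the others report, no agent can lower its cost by misreporting. A randomized mechanism is {\em strategyproof-in-expectation} if the same holds for expected costs. It is {\em universally strategyproof} if it is a fixed lottery over deterministic strategyproof mechanisms, which is a stronger requirement. For a given $k$, the {\em approximation ratio} of a mechanism is the supremum of $\SC/\OPT$ over all $n$ and all instances.

We number the agents so that $x_1\le\dots\le x_n$, breaking ties in a fixed way. For $t\in\{0,\dots,n-k\}$, the {\em block} $B_t$ is the solution that selects agents $t+1,\dots,t+k$. We write $f(y)=\sum_i|x_i-y|$.

\subsection{Our Contribution}
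Let $\eps_k$ be the unique root in $(0,1)$ of
\begin{equation}\label{eq:epsk}
\Big(1-\frac1k\Big)(1-\eps)^2=8\eps,
\qquad\text{and let}\qquad
\rho_k=1+\eps_k=\frac{2}{1+\sqrt{2k/(3k-1)}} .
\end{equation}
The sequence $\rho_k$ increases from $\rho_2=10-4\sqrt5\approx1.0557$ to the limit $6-2\sqrt6\approx1.101$. Substituting in \eqref{eq:epsk} shows that $\eps_{10}>0.0925$ and $\eps_{17}>0.096$. Our main result is the following.

\begin{theorem}\label{thm:main}
For the sum-variant and any $k\ge2$, there is a strategyproof-in-expectation mechanism with approximation ratio at most $\max\{\rho_k,1.0925\}$, and no such mechanism has ratio below $\rho_k$. In particular, the best possible ratio is exactly $\rho_k$ for every $k\ge10$.
\end{theorem}

Thus $6-2\sqrt6$ is the best guarantee that holds for all $k$. For $3\le k\le9$ we do not determine the exact ratio, and a gap of less than $0.021$ remains. Some restriction on $k$ is necessary, since we show that the best ratio for $k=3$ is strictly larger than $\rho_3$. Table~\ref{tab:overview} lists all our bounds.

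\begin{table}[t]
\centering
\begin{tabular}{c|ccc}
 & Deterministic & Universal & In expectation\\\hline
sum-variant & $2-1/k$ & $3/2-1/(2k)$ & $\rho_k$ \ (for $k\ge10$)\\
max-variant & $k+1$ \ (known) & $k/2+1$ & $k/2+1$\\\hline
\end{tabular}
\caption{Tight bounds on the approximation ratio, for all $k\ge2$ unless stated otherwise. The bound $k+1$ and the lower bound $2-1/k$ are due to \citet{DLV}. For $k\ge3$, the previous upper bounds were $2$ in the first row and $k+1$ in the second.}
\label{tab:overview}
\end{table}

The mechanism behind Theorem~\ref{thm:main} randomizes between two adjacent blocks so that the expected centroid of the facilities equals a trimmed mean of the reports. It is strategyproof because an agent can move the trimmed mean only by moving its own facility away from itself. The analysis reduces every instance to configurations with at most three locations. This is done in Section~\ref{sec:main}. The other bounds, in Sections~\ref{sec:ranks} and~\ref{sec:max}, come from short analyses of mechanisms that depend only on the order of the agents.

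\subsection{Related Work}
The closest work is that of \citet{DLV}. For $k=2$, they proved tight bounds of $3/2$ (deterministic) and $10-4\sqrt5$ (randomized) in the sum-variant, and of $3$ and $2$ in the max-variant. For general $k$, they proved that the best deterministic ratio is in $[2-1/k,2]$ in the sum-variant and equals $k+1$ in the max-variant. We build on their work in three ways. Our main mechanism generalizes their {\sc Reverse-Proportional} mechanism. Our order-based mechanisms are their {\sc Median-Ball} mechanism and the natural extension of their {\sc Uniform} mechanism. Finally, our lower bounds for general $k$ use their instances with $k+1$ agents.

\citet{CS} studied the same sum objective in ordinal peer selection. They showed that selecting the $k$ middle agents has ratio at most $\frac2k\big(n-\sqrt{2n\lfloor(n-k)/2\rfloor}\big)$, which is informative for large $n$ but exceeds $2$ for $n=k+1$. Their proof uses linearity to reduce to instances with two locations, and our reduction is in the same spirit. \citet{DKV} considered a distributed version of the agent-constrained game, and \citet{GA} considered fixed candidate locations with a mix of sum and max agents. Both papers concern deterministic mechanisms.

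More broadly, approximate mechanism design for facility location originates with \citet{PT}; see the survey of \citet{survey}. The sum- and max-variants have been studied under other feasibility constraints, for instance by \citet{SV}, \citet{KVZ} and \citet{LV}. The idea of offsetting an agent's influence on an average by a chance of building at its own report appears in the single-facility mechanism of \citet{FW}. Recent randomized mechanisms for many facilities \citep{AMS,Jia} address the different model in which agents pay the distance to the closest facility.

\section{Order-Based Mechanisms for the Sum-variant}\label{sec:ranks}

We begin with the structure of the social cost. The first claim below is from \citet{DLV}.

\begin{lemma}\label{lem:gaps}
In the sum-variant, some block is optimal. Moreover, if a lottery places $P_j$ facilities in expectation at the agents $1,\dots,j$, then its social cost is
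\[
\sum_{j=1}^{n-1}(x_{j+1}-x_j)\big(P_j(n-j)+(k-P_j)j\big).
\]
\end{lemma}
\begin{proof}
The social cost of a solution is the sum of $f$ over its facilities. Since $f$ is convex, the sequence $f(x_1),\dots,f(x_n)$ is first non-increasing and then non-decreasing, so its $k$ smallest terms can be taken to be consecutive. The formula counts, for each gap between consecutive agents, the agent--facility pairs that it separates.
\end{proof}

Let $t_0=\lfloor(n-k)/2\rfloor$ and $t_1=\lceil(n-k)/2\rceil$. We call $B_{t_0}$ and $B_{t_1}$ the {\em central blocks}; they coincide when $n-k$ is even. The {\sc Median-Ball} mechanism always selects the same central block, and the {\sc Uniform} mechanism selects each of them with probability $1/2$. When an agent misreports, every order statistic either stays put or moves away from the true location of that agent. Hence, in both variants, {\sc Median-Ball} is strategyproof and {\sc Uniform} is universally strategyproof.

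\begin{theorem}\label{thm:ranks}
For the sum-variant and any $k\ge2$, the approximation ratio of {\sc Median-Ball} is at most $2-1/k$, and that of {\sc Uniform} is at most $3/2-1/(2k)$.
\end{theorem}
\begin{proof}
We compare the coefficients of each gap in Lemma~\ref{lem:gaps}. Suppose that the gap has $j\le n/2$ agents on its smaller side. Let $P$ and $P^*$ be the expected numbers of facilities that the mechanism and an optimal block place on that side. The two coefficients are
\[
kj+(n-2j)P\qquad\text{and}\qquad kj+(n-2j)P^*\ge kj .
\]
If $j\le t_0$, then $P=0$ and there is nothing to prove. Otherwise, $n-2j\le n-2t_0-2\le k-1$.

For {\sc Median-Ball}, $P\le j$, so the first coefficient exceeds the second by at most $(k-1)j$. For {\sc Uniform}, let $q=n-k$. Then $P\le j-q/2$ and $P^*\ge\max\{0,j-q\}$. Hence $P-P^*\le\min\{j-q/2,\,q/2\}\le j/2$, and the excess is at most $(k-1)j/2$. Dividing by $kj$ gives both bounds.
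\end{proof}

The first bound matches the lower bound of $2-1/k$ that \citet{DLV} proved for all deterministic strategyproof mechanisms. For the second, let $I$ be the instance with one agent at $-1$, $k-1$ agents at $0$, and one agent at $1$. For $z\in[0,1)$, let $J_z$ be the instance in which the last agent has moved to $z$. Given a mechanism, let $\Sigma(\cdot)$ denote the expected sum of the facility locations.

\begin{lemma}\label{lem:instances}
Consider the sum-variant, and let $\lambda=1-1/k$ and $z\in(0,1)$.
\begin{enumerate}
\item[(i)] If a strategyproof-in-expectation mechanism has $\Sigma(I)\le0$, then it has $\Sigma(J_z)\le0$.
\item[(ii)] If a mechanism selects the agent at $-1$ with probability $y$ in $J_z$, then its approximation ratio is at least $1+\lambda y(1-z)/(1+z+\lambda z)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The agent at $1$ has cost $k-\Sigma(I)$ when truthful and $k-\Sigma(J_z)$ when reporting $z$, which gives (i). In $J_z$ we have $f(0)=1+z$, $f(-1)=f(0)+k-1$ and $f(z)=f(0)+(k-1)z$. So $\OPT=k(1+z+\lambda z)$, and every solution containing the agent at $-1$ costs at least $\OPT+k\lambda(1-z)$. This gives (ii).
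\end{proof}

\begin{theorem}
For the sum-variant and any $k\ge2$, the approximation ratio of any universally strategyproof mechanism is at least $3/2-1/(2k)$.
\end{theorem}
\begin{proof}
By symmetry, we may assume that with probability at least $1/2$ the deterministic mechanism that is drawn has $\Sigma(I)\le0$. Such a mechanism has $\Sigma(J_z)\le0$ by Lemma~\ref{lem:instances}(i). It therefore selects the agent at $-1$ in $J_z$, since otherwise $\Sigma(J_z)=z>0$. Now apply Lemma~\ref{lem:instances}(ii) with $y\ge1/2$ and let $z\to0$.
\end{proof}

\section{Strategyproofness-in-Expectation for the Sum-variant}\label{sec:main}

We now prove Theorem~\ref{thm:main}. We first define the mechanism and show that it is strategyproof, then bound its approximation ratio, and finally give the lower bounds.

\subsection{The Mechanism}
Let
\[
b=\frac{n-k}{k},\qquad h=\frac{n}{2k}=\frac{1+b}{2}.
\]
Divide $[-h,h]$ into $n$ intervals of length $1/k$, and let $X$ be the non-decreasing step function that equals $x_j$ on the $j$-th interval. For $|\sigma|\le b/2$, the {\em window} $W_\sigma$ is the interval $[\sigma-\frac12,\sigma+\frac12]$.

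Each window represents a lottery. With $t=k(\sigma+b/2)$, select $B_{\lceil t\rceil}$ with probability $t-\lfloor t\rfloor$, and $B_{\lfloor t\rfloor}$ otherwise. The probability that an agent is selected is $k$ times the overlap of its interval with $W_\sigma$. So an agent located at $x$ has expected cost $k\int_{W_\sigma}|x-X(u)|\,du$. Every block is represented by a window.

The mechanism has a parameter $s$ that depends only on $n$ and $k$.
\begin{itemize}
\item {\bf Small surplus:} if $n=k+1$ or $b\le0.18$, then $s=b$.
\item {\bf Large surplus:} otherwise, $(b,s)$ lies on the polygonal line with vertices
\begin{equation}\label{eq:polygon}
(0.18,\,0.1725),\quad(0.3,\,0.27),\quad(0.5,\,0.4),\quad(0.7,\,0.5)
\end{equation}
if $b\le0.7$, and $s=1/2$ if $b>0.7$.
\end{itemize}
In all cases $0<s\le\min\{b,1/2\}$. We set
\[
w=1-s,\qquad r=w/2,\qquad p=s/2=\tfrac12-r,\qquad\theta=s/w ,
\]
and call $[-r,r]$ the {\em core}. The windows that contain the core are those with $|\sigma|\le p$.

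The {\sc Balanced-Window} mechanism finds $\sigma\in[-p,p]$ such that
\begin{equation}\label{eq:balance}
\int_{W_\sigma}X(u)\,du=\frac1w\int_{-r}^{r}X(u)\,du ,
\end{equation}
and runs the lottery of $W_\sigma$.

Such a $\sigma$ exists. The left-hand side of \eqref{eq:balance} is continuous and non-decreasing in $\sigma$. It is at most the right-hand side at $\sigma=-p$, where the core is the right end of the window, and at least the right-hand side at $\sigma=p$. If $\sigma<\sigma'$ both satisfy \eqref{eq:balance}, then $X(u-\frac12)=X(u+\frac12)$ for almost all $u\in(\sigma,\sigma')$. In that case $X$ is constant on the interior of $W_\sigma\cup W_{\sigma'}$, and the choice does not affect the facility locations. For $k=2$ and odd $n$, the core is the interval of the median agent, and we recover {\sc Reverse-Proportional}.

\begin{theorem}\label{thm:sp}
For the sum-variant, {\sc Balanced-Window} is strategyproof-in-expectation.
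\end{theorem}
\begin{proof}
Fix an agent with true location $x$ and the reports of the others. We show that its cost does not decrease when its report moves from $z\ge x$ to $z+\delta$, where $\delta>0$. Moves to the left are symmetric. By splitting the move into steps, we may assume that no other report lies strictly between $z$ and $z+\delta$. The step function then changes from $X$ to $X'=X+\delta\mathbf 1_L$, where $L$ is one of the $n$ intervals and $X=z$ on $L$. Let $\sigma$ and $\sigma'$ be the choices of the mechanism for $X$ and $X'$, and put
\[
\pi=|L\cap W_\sigma|,\qquad \gamma=|L\cap[-r,r]|/w .
\]
Since the core lies in $W_\sigma$ and $w\ge1/2$, we have $0\le\gamma\le2\pi$.

First replace $X$ by $X'$ and keep the window $W_\sigma$. This increases the cost of the agent by exactly $k\delta\pi$. It also increases the two sides of \eqref{eq:balance} by $\delta\pi$ and $\delta\gamma$, respectively. Next, slide the window from $W_\sigma$ to $W_{\sigma'}$. By the triangle inequality and the monotonicity of $X'$, this changes the cost by at most
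\[
k\int_{-1/2}^{1/2}\big|X'(\sigma'+u)-X'(\sigma+u)\big|\,du
=k\,\bigg|\int_{W_{\sigma'}}X'-\int_{W_\sigma}X'\bigg|
=k\delta|\gamma-\pi|\le k\delta\pi .
\]
Hence, the total change in the cost is non-negative.
\end{proof}

\subsection{The Approximation Ratio}

Fix an instance, and let $\sigma$ be the choice of the mechanism. We compare $W_\sigma$ with a window $W_\tau$ that represents an optimal block. By reflecting the instance if necessary, we assume that $\tau\ge\sigma$.

Let $\clip y=\max\{-\frac12,\min\{y,\frac12\}\}$. We associate the gap between agents $j$ and $j+1$ with the {\em cut} $u=-h+j/k$, and give it the {\em weight} $g(u)=x_{j+1}-x_j$. The window $W_\tau$ has $P_j=k(\frac12+\clip{u-\tau})$. So, by Lemma~\ref{lem:gaps}, its social cost is
\[
k^2\sum_u g(u)\,C_\tau(u),\qquad\text{where}\qquad C_\tau(u)=h-2u\clip{u-\tau}\ge h-|u|\ge0 .
\]
The two sides of \eqref{eq:balance} equal $x_1+\sum_ug(u)(\frac12-\clip{u-\sigma})$ and $x_1+\sum_ug(u)(\frac12-\clip{u/w})$. Therefore,
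\begin{equation}\label{eq:K}
\sum_u g(u)K(u)=0,\qquad\text{where}\qquad K(u)=\clip{u/w}-\clip{u-\sigma}.
\end{equation}
On the core, $K(u)=\sigma+\theta u$. In the interior of $W_\sigma$, we have $K(u)<0$ for $u\le-r$ and $K(u)>0$ for $u\ge r$.

From now on $\sigma$ stays fixed, and cuts may be arbitrary points of $[-h,h]$. A {\em profile} is a finite set of cuts with positive weights. It is {\em balanced} if it satisfies \eqref{eq:K}. It is {\em $\eps$-good} if
\[
\sum_ug(u)\,C_\sigma(u)\le(1+\eps)\sum_ug(u)\,C_\tau(u)\qquad\text{for all }\tau\in[\sigma,b/2].
\]
Let $c_0=\max\{0,(1-b)/2\}$. We single out three types of balanced profiles, all of whose cuts lie in the interior of $W_\sigma$:
\begin{itemize}
\item {\bf Type I:} two cuts $-a$ and $r$, with $a\ge r$.
\item {\bf Type II:} a cut $-c$ with $c_0\le c<r$, either alone or together with the cut $r$.
\item {\bf Type III:} two cuts $-a$ and $-c$, with $c_0\le c<r\le a$.
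\end{itemize}

\begin{lemma}\label{lem:reduction}
Let $\eps>0$. If all profiles of these three types are $\eps$-good, then $\SC\le(1+\eps)\OPT$ for the given instance. If $s=b$, it suffices to consider Type I profiles in which $k(a+r)$ is an integer.
\end{lemma}
\begin{proof}
If $\tau>1/2$, then $C_\tau\ge C_{1/2}$ pointwise, so we may assume that $\tau\le\min\{b/2,1/2\}$. Let $\Delta=(1+\eps)C_\tau-C_\sigma$. We need to show that $\sum g\Delta\ge0$. We apply three operations to the profile of the instance. Each preserves \eqref{eq:K} and does not increase $\sum g\Delta$. Let $c_1=\min\{r,\frac12-\tau\}$, and note that $c_0\le c_1\le r$.

{\em Splitting.} The intervals $[-c_1,r]$ and $[r,\sigma+\frac12]$ lie in both $W_\sigma$ and $W_\tau$. On each of them $K$ is affine, and $\Delta$ is a quadratic with leading coefficient $-2\eps$, hence concave. We distribute the weight of every cut in such an interval to the two endpoints, preserving its mean position.

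{\em Merging.} Suppose that $c_1<r$, so that $-c_1$ is the left end of $W_\tau$. On $[-r,-c_1]$, the functions $K$ and $C_\tau$ are affine and $C_\sigma$ is concave, so $\Delta$ is convex. We merge all cuts in this interval into a single cut at their weighted mean.

{\em Deleting.} A cut outside the interior of $W_\sigma$ has $K(u)=0$ and $C_\sigma(u)=h-|u|$, and thus $\Delta(u)\ge0$. We delete all such cuts.

What remains consists of cuts $-a\le-r$, possibly the cut $r$, and at most one cut $-c$ with $c_1\le c<r$. If $K(-c)=0$, this last cut is a Type II profile by itself, and we remove it. Then we repeatedly choose a cut with $K<0$ and a cut with $K>0$, and subtract a balanced profile on these two cuts that exhausts the weight of one of them. This writes the profile as a sum of profiles of the three types, so $\sum g\Delta\ge0$.

If $s=b$, then $c_0=c_1=r$, so only Type I occurs. Moreover, $-r=-h+b$ and $r=-h+1$. Hence all remaining cuts have the form $-h+j/k$ with $j$ an integer.
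\end{proof}

For Types I and II, only one value of $\tau$ has to be checked. Let $-a\le0$ be the leftmost cut. For $\tau\in[\sigma,\frac12-a]$ all cuts lie in $W_\tau$, so $\sum gC_\tau$ is affine in $\tau$. For $\tau\ge\frac12-a$ it is non-decreasing. The required inequality is trivial for $\tau=\sigma$, so {\em it suffices to check it for $\tau=\frac12-a$}.

We start with Type I. For $z>0$, define
\[
F(z)=2-(1+\eps)w(1+z)-\eps\Big(1+\frac1z\Big),\qquad
Q(z)=(b+s)(1+z)+(b-s)\Big(1+\frac1z\Big).
\]

\begin{lemma}\label{lem:I}
Consider a Type I profile, and let $m=1-a-r\in(0,s]$. The profile is $\eps$-good if
\begin{equation}\label{eq:A}
F(z)\le2m+\frac{\eps\,Q(z)}{2m}\qquad\text{for all }z>0 .
\end{equation}
\end{lemma}
\begin{proof}
Scale the weights so that $g(-a)=1$ and $g(r)=z$. Let $\tau=\frac12-a$ and $y=\tau-\sigma>0$. Then $K(-a)=-y$ and $K(r)=m-y$, so balance gives $y=mz/(1+z)$. Both cuts lie in both windows, and hence
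\begin{align*}
\sum g\,(C_\sigma-C_\tau)&=2y(a-zr)=y\big(2-2m-w(1+z)\big),\\
\sum g\,C_\tau&=\frac{b-s}2+m+z\Big(\frac{b+s}2+wm\Big)
=y\Big(\frac{Q(z)}{2m}+1+\frac1z+w(1+z)\Big).
\end{align*}
By \eqref{eq:A}, the first quantity is at most $\eps$ times the second.
\end{proof}

This is all we need when the surplus is small, which is where the constant $\rho_k$ arises.

\begin{lemma}\label{lem:small}
In the case of small surplus, $\SC\le\rho_k\cdot\OPT$.
\end{lemma}
\begin{proof}
By Lemmas~\ref{lem:reduction} and~\ref{lem:I}, it suffices to prove \eqref{eq:A}, with some $\eps\le\eps_k$, for each multiple $m$ of $1/k$ in $(0,b]$. Since $s=b$, the inequality reads
\[
2-2m\le(1+z)\Lambda+(1+1/z)\eps,\qquad\text{where}\qquad\Lambda=(1+\eps)(1-b)+\eps b/m .
\]
The right-hand side is at least $(\sqrt\Lambda+\sqrt\eps)^2$. So it is enough that $\Lambda\ge(\sqrt{2-2m}-\sqrt\eps)^2$, which rearranges to
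\begin{equation}\label{eq:small}
(b-m)\Big(1+\eps-\frac\eps m\Big)\le H(m):=\sqrt{8\eps(1-m)}-(1-\eps)(1-m).
\end{equation}

Take first $\eps=\eps_k$. Since $m\ge1/k$, equation \eqref{eq:epsk} gives $H(m)\ge0$. This settles the case $m=b$, and in particular the case $n=k+1$. If $n\ge k+2$, then $b\le0.18$ forces $k\ge12$, so $\eps_k>1/11$. The left-hand side of \eqref{eq:small} is then non-positive for $m\le1/12$, which settles these values of $m$ as well.

It remains to consider $1/12<m<b\le0.18$. This is impossible for $n=k+2$, where $m<b$ implies $m=1/k\le1/12$. So $n\ge k+3$ and $k\ge17$, and we may take $\eps=0.096$. The function $H$ is concave, with $H(1/12)>0.010$ and $H(0.18)>0.052$. Therefore $H(m)\ge0.4m-0.024>0$ on $[1/12,0.18]$. If the left-hand side of \eqref{eq:small} is positive, then it is at most $(0.18-m)(1.096-0.096/m)$, and
\[
0.4m-0.024-(0.18-m)\Big(1.096-\frac{0.096}m\Big)=1.496m+\frac{0.01728}m-0.31728 .
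\]
This is positive by the AM--GM inequality, as $2\sqrt{1.496\cdot0.01728}>0.32$.
\end{proof}

For large surplus we treat the three types in turn. {\bf In the next three lemmas, $\eps=0.0925$.} Type I limits $s$ from above and Type II limits it from below; the line \eqref{eq:polygon} is chosen to pass between these limits.

\begin{lemma}\label{lem:largeI}
In the case of large surplus, every Type I profile is $\eps$-good.
\end{lemma}
\begin{proof}
We prove \eqref{eq:A} for all $m,z>0$. For fixed $m$ and $z$, both sides are affine in $(b,s)$. Moreover, increasing $b$ increases only the right-hand side. It therefore suffices to consider the four vertices in \eqref{eq:polygon}.

For each vertex, the table gives a number $\Phi$ and lower bounds on $\Phi-F(z)$ and $4\eps Q(z)-\Phi F(z)$. They are obtained by expanding these expressions and rounding the coefficients down.
\begin{center}\small
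\begin{tabular}{cc|c|c}
$(b,s)$&$\Phi$&$\Phi-F(z)\ge$&$4\eps Q(z)-\Phi F(z)\ge$\\\hline
$(0.18,0.1725)$&$0.426$&$0.9040z+0.0925/z-0.5775$&$0.5155z+0.0421/z-0.2943$\\
$(0.3,0.27)$&$0.567$&$0.7975z+0.0925/z-0.5430$&$0.6630z+0.0635/z-0.4074$\\
$(0.5,0.4)$&$0.760$&$0.6555z+0.0925/z-0.4920$&$0.8311z+0.1073/z-0.5816$\\
$(0.7,0.5)$&$0.912$&$0.5462z+0.0925/z-0.4493$&$0.9421z+0.1583/z-0.7235$\\\hline
\end{tabular}
\end{center}
Each entry has the form $\alpha z+\beta/z-\gamma$ with $4\alpha\beta>\gamma^2$, and so is positive. If $F(z)\le0$, then \eqref{eq:A} is trivial. Otherwise $F(z)^2\le\Phi F(z)\le4\eps Q(z)$. Then $F(z)\le2\sqrt{\eps Q(z)}$, and \eqref{eq:A} follows by the AM--GM inequality.
\end{proof}

\begin{lemma}\label{lem:largeII}
In the case of large surplus, every Type II profile is $\eps$-good. Moreover,
\[
S(c):=\eps(h-c)-c(1-2c/w)\ge0\qquad\text{for all }c\in[c_0,r].
\]
\end{lemma}
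\begin{proof}
Scale the weights to sum to $1$, and let $-\mu=\sum g(u)u$, so that $\mu\le c$. The cuts lie in the core, so balance gives $\sigma=\theta\mu$. Each cut satisfies $(u+c)(u-r)=0$, so $\sum g(u)u^2=cr-\mu(r-c)$. For $\tau=\frac12-c$ we obtain
\[
\sum g\,(C_\sigma-C_\tau)=2\mu(\tau-\theta\mu),\qquad
\sum g\,C_\tau=h-r+2r\tau-2p\mu .
\]
It is therefore enough to show that, for all $c\in[c_0,r]$ and $\mu\le c$,
\begin{equation}\label{eq:B}
2\mu(\tau+\eps p-\theta\mu)\le\eps(h-r+2r\tau),\qquad\text{where }\tau=\tfrac12-c\in[0,b/2].
\end{equation}
For $\mu=c$ this is exactly the inequality $S(c)\ge0$.

\medskip\noindent{\bf Case $b\le0.7$.}
Maximizing the left-hand side of \eqref{eq:B} over all real $\mu$, we see that it suffices to prove
\[
(\tau+\eps p)^2\le2\theta\eps(h-r+2r\tau)\qquad\text{for }\tau\in[0,b/2].
\]
By convexity, only the endpoints matter. For $\tau=0$ the inequality holds because $h-r\ge p$ and $\theta\ge p$. For $\tau=b/2$ it rearranges to
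\[
G:=4\eps s(b+s)-(1-s)(b-\eps s)^2\ge0 .
\]
Parametrize each edge of \eqref{eq:polygon} linearly by $t\in[0,1]$, from left to right. Expanding and rounding the coefficients down, we find that on the three edges $1000\,G$ is at least
\[
0.22-0.91t+1.2t^2,\qquad 1.7-5.3t+3.5t^2+4.4t^3,\qquad 4.5-6.9t+6.9t^2,
\]
respectively. Since $t^3\ge t^2-t/4$, the second expression is at least $1.7-6.4t+7.9t^2$. All three quadratics have negative discriminant, so $G>0$.

\medskip\noindent{\bf Case $b>0.7$.}
Here $w=1/2$ and $\theta=1$. For $\tau\le0.35$, inequality \eqref{eq:B} follows from the computation for $b=0.7$, because only $h$ has increased. For $\tau>0.35$ we have $\tau>2c$, so the left-hand side of \eqref{eq:B} is increasing in $\mu\le c$. It remains to check that $S(c)\ge0$. Since $c\ge c_0\ge1-h$, we have
\[
S(c)\ge4c^2-(1+2\eps)c+\eps .
\]
This is positive because $(1+2\eps)^2<16\eps$.
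\end{proof}

\begin{lemma}\label{lem:largeIII}
In the case of large surplus, every Type III profile is $\eps$-good.
\end{lemma}
\begin{proof}
Let $y=-K(-a)=\frac12-a-\sigma>0$ and $\alpha=K(-c)=\sigma-\theta c$. By balance, $\alpha>0$, and we may take $g(-a)=\alpha$ and $g(-c)=y$. In particular $\sigma>0$, so $a<1/2$ and
\[
E:=\eps(h-a)\ge\eps b/2 .
\]
We have $C_\sigma(-a)=h-a+2ay$ and $C_\sigma(-c)=h-c+c(1-2c/w)-2c\alpha$. Using $C_\tau(u)\ge h-|u|$, we get, for every $\tau$,
\[
\sum g\,\big((1+\eps)C_\tau-C_\sigma\big)\ge\alpha y\Big(\frac Ey+\frac{S(c)}\alpha-2(a-c)\Big).
\]
Recall that $S(c)\ge0$, and let $\xi=(a-c)+(y+\alpha)=\frac12-c/w$. By the Cauchy--Schwarz and AM--GM inequalities,
\[
(y+\alpha)\Big(\frac Ey+\frac{S(c)}\alpha\Big)\ge\big(\sqrt E+\sqrt{S(c)}\big)^2
\qquad\text{and}\qquad 2(a-c)(y+\alpha)\le\frac{\xi^2}2 .
\]
So it suffices to prove that $\sqrt E+\sqrt{S(c)}\ge\xi/\sqrt2$.

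Suppose that $b\le0.7$. Along \eqref{eq:polygon} we have $s\ge5b/7$. Since $c\ge(1-b)/2$, it follows that $\xi\le(b-s)/(2w)\le2b/7$. Hence $\xi^2\le4b/49\le\eps b\le2E$, as needed.

Suppose that $b>0.7$. Then $\xi=\frac12-2c$ and $E>1/32$, which suffices if $\xi\le1/4$. Otherwise $c<1/8$, so $\eps(h-c)>0.725\,\eps>1/16$ and
\[
S(c)=\eps(h-c)-\tfrac1{16}+\big(\xi-\tfrac14\big)^2\ge\big(\xi-\tfrac14\big)^2 .
\]
Thus $\sqrt E+\sqrt{S(c)}\ge\frac1{4\sqrt2}+\xi-\frac14\ge\xi/\sqrt2$.
\end{proof}

Lemma~\ref{lem:small} covers small surplus, and Lemma~\ref{lem:reduction} together with Lemmas~\ref{lem:largeI}--\ref{lem:largeIII} covers large surplus. We have thus proved the following.

\begin{theorem}\label{thm:upper}
For the sum-variant and any $k\ge2$, the approximation ratio of {\sc Balanced-Window} is at most $\max\{\rho_k,1.0925\}$. For $k\ge10$, this bound equals $\rho_k$.
\end{theorem}

\subsection{Lower Bounds}

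The next theorem, together with Theorems~\ref{thm:sp} and~\ref{thm:upper}, completes the proof of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:lower}
For the sum-variant and any $k\ge2$, the approximation ratio of any strategyproof-in-expectation mechanism is at least $\rho_k$.
\end{theorem}
\begin{proof}
We use the instances of Lemma~\ref{lem:instances}. By symmetry, assume that $\Sigma(I)\le0$, so that $\Sigma(J_z)\le0$ for all $z\in(0,1)$. Let $y$ and $\beta$ be the probabilities that the agents at $-1$ and at $z$ are selected in $J_z$. Only $k-1$ agents are at $0$, so $y+\beta\ge1$. Also, $\Sigma(J_z)=\beta z-y\le0$. Together these give $y\ge z/(1+z)$, and the ratio is at least
\[
1+\frac{\lambda z(1-z)}{(1+z)(1+z+\lambda z)} .
\]
Set $z=(1-\eps_k)/(3+\eps_k)$. The fraction becomes
\[
\frac{\lambda(1-\eps_k)(1+\eps_k)}{8+2\lambda(1-\eps_k)},
\]
which equals $\eps_k$ because $\lambda(1-\eps_k)=8\eps_k/(1-\eps_k)$ by \eqref{eq:epsk}.
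\end{proof}

The formula $\rho_k$ is exact for $k=2$ and for $k\ge10$, but not for all values in between.

\begin{theorem}
For the sum-variant and $k=3$, the approximation ratio of any strategyproof-in-expectation mechanism is at least $74/69\approx1.0725$, which exceeds $\rho_3=8-4\sqrt3\approx1.0718$.
\end{theorem}
\begin{proof}
Suppose that the ratio is $1+\eps$. In the instance $(0,0,0,1,1)$, let $q$ be the expected number of facilities at $1$. The social cost is $6+q$ and $\OPT=6$, so $q\le6\eps$.

In the instance $(-2,0,0,1,1)$, let $y$ and $\beta$ be the expected numbers of facilities at $-2$ and at $1$, so that $y+\beta\ge1$. The agent at $-2$ has cost $6+\beta-2y$, and would have cost $6+q$ by reporting $0$. Hence $1-3y\le\beta-2y\le6\eps$. The social cost is $12+6y+\beta\ge13+5y$, while $\OPT=13$. Therefore $13\eps\ge5y\ge5(1-6\eps)/3$, which gives $\eps\ge5/69$.
\end{proof}

\section{Randomized Mechanisms for the Max-variant}\label{sec:max}

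In the max-variant, the simple {\sc Uniform} mechanism is already optimal. Some block is again an optimal solution. Indeed, replacing any solution by the block with the same leftmost agent can only shrink the interval spanned by the facilities.

\begin{lemma}\label{lem:max}
In the max-variant, if $B_t$ is a central block and $B_{t^*}$ is an optimal block with $t^*\ge t$, then $\SC(B_t)\le\frac n{t+1}\OPT$.
\end{lemma}
\begin{proof}
Let $D$ be the length of $[x_{t+1},x_{t+k}]$, and let $R$ be the total distance of the agents from this interval. Then $\SC(B_t)\le nD+R$. Since $B_t$ is central, $t+k\ge(n+1)/2$, so $f$ is non-decreasing to the right of $x_{t+k}$. Hence
\[
\OPT\ge f(x_{t^*+k})\ge f(x_{t+k})\ge(t+1)D+R ,
\]
and the claim follows.
\end{proof}

\begin{theorem}
For the max-variant and any $k\ge2$, the approximation ratio of {\sc Uniform} is at most $k/2+1$.
\end{theorem}
\begin{proof}
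By symmetry, assume that an optimal block has $t^*\ge t_1$. If $n=k+1$, then $B_1$ is optimal and $\SC(B_0)\le(k+1)\OPT$ by Lemma~\ref{lem:max}. The average of the two ratios is at most $k/2+1$.

So let $t_0\ge1$. If $n=k+2t_0$, then by Lemma~\ref{lem:max} the ratio is at most
\[
\frac n{t_0+1}=2+\frac{k-2}{t_0+1}\le\frac k2+1 .
\]
If $n=k+2t_0+1$ and $k\ge3$, it is at most
\[
\frac12\Big(\frac n{t_0+1}+\frac n{t_0+2}\Big)=2+\frac{k-1}{2(t_0+1)}+\frac{k-3}{2(t_0+2)}\le\frac{5k+15}{12}\le\frac k2+1 .
\]
The remaining case is $k=2$ with $n$ odd, for which \citet{DLV} proved that {\sc Uniform} has ratio at most $2$.
\end{proof}

The matching lower bound extends their argument for two facilities.

\begin{theorem}
For the max-variant and any $k\ge2$, the approximation ratio of any strategyproof-in-expectation mechanism is at least $k/2+1$.
\end{theorem}
\begin{proof}
In the instance $I$, every solution contains the agent at $-1$ or the agent at $1$. By symmetry, assume that the former is selected with probability $y\ge1/2$. The agent at $1$ then has cost $1+y$. By reporting $0$ it would have cost $1+y'$, where $y'$ is the probability that the agent at $-1$ is selected in $J_0$. Hence $y'\ge1/2$. In $J_0$, a solution has social cost $k+1$ if it contains the agent at $-1$, and $1$ otherwise. So the ratio is at least $1+ky'\ge k/2+1$.
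\end{proof}

\section{Conclusion and Open Problems}

We determined the best approximation ratio of deterministic, universally strategyproof, and (for $k\ge10$) strategyproof-in-expectation mechanisms in the sum-variant, and that of randomized mechanisms in the max-variant. The two notions of randomized truthfulness give the same ratio in the max-variant. In the sum-variant they do not, as the best ratios tend to $3/2$ and $6-2\sqrt6$.

The most immediate open problem is the exact ratio in expectation for the sum-variant when $3\le k\le9$. The bound for $k=3$ shows that instances with more than $k+1$ agents play a role there. It would also be interesting to find the best randomized ratio as a function of both $n$ and $k$, and to see whether balancing the centroid of the facilities is useful beyond the line.

\end{document}
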